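\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\PB}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\bf\Large An exact stability criterion for perfect integrate-and-fire inhibitory neurons with a diagonally stable signal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finitely many perfect integrate-and-fire inhibitory neurons driven by a spectrally positive L\'evy process with mean drift $-\nu$ and a non-degenerate Gaussian part. Suppose that the matrix $B$ of mean signals is diagonally stable; it need not be symmetric, and the coupling need not be weak. Assuming first moments only, we prove that the system converges in total variation if and only if $\nu B^{-1}>0$. Otherwise a linear complementarity problem selects a set of neurons whose joint law converges in total variation, and all other potentials tend to infinity in probability. In the stable case we find the optimal polynomial exponent of convergence. Under uniform bounds on the matrix and on second moments we obtain estimates that do not depend on the number of neurons. For finite-range lattice networks with a uniformly positive definite matrix, light-tailed inputs and firing rates bounded below, the stationary tails are exponential uniformly in the volume.
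\end{abstract}

\section{Introduction}

This paper concerns the long-time behaviour of a network of $N$ perfect (non-leaky) integrate-and-fire neurons with inhibitory connections. The state of neuron $i$ is the distance $Z_i(t)$ from its membrane potential to the firing threshold; for brevity we call $Z_i$ the potential. Between spikes, $Z(t)$ follows a L\'evy process with no negative jumps and mean drift $-\nu$. When $Z_i$ reaches zero, neuron $i$ fires, and a random nonnegative vector is added to $Z$. The mean of this vector is the $i$-th row of a matrix $B=(b_{ij})$.

Prasolov (2018) proved convergence in total variation when all drifts are equal and $b_{ij}=w_i<b_{ii}$ for $j\ne i$. He noted that for other parameters some neurons may stabilise and drive the others to infinity, and left this \textit{partial stability} outside the scope of his theorem.

Without noise, the model is the network of Cottrell (1992). Fricker \textit{et al.} (1994) studied it on complete and linear graphs. Karpelevich \textit{et al.} (1995) analysed self-adjoint mean matrices and gave an inductive ergodicity criterion (see also Cottrell and Turova (2000)). Last and Stamer (1999) derived sufficient conditions for recurrence and for transience from fluid limits. For deterministic networks with symmetric connections, Tang \textit{et al.} (2017) and Chou \textit{et al.} (2018) showed that firing rates solve quadratic programs.

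The fluid limits of the model are those of a reflected Brownian motion in an orthant. For that process the analogue of $\nu B^{-1}>0$ is always necessary for stability and is sufficient for M-matrices. It is not sufficient for all matrices with positive principal minors, since paths may spiral outwards. We refer to Bramson \textit{et al.} (2010) for these facts and their history, and to Chen (1996) for sufficient conditions based on linear Lyapunov functions. Estimates with explicit dependence on the dimension were obtained by Banerjee and Budhiraja (2019) and Banerjee and Brown (2020) for M-matrices. That setting has a pathwise monotonicity which inhibitory networks lack.

We assume that $B$ is \textit{diagonally stable}: for some positive diagonal matrix $D$, the symmetric part of $BD$ is positive definite. This class contains Prasolov's matrices, symmetric positive definite matrices and weakly coupled networks. It also contains strongly coupled networks in which every connection goes one way only. For this class and all positive $\nu$, Theorem~\ref{t1} gives the exact stability region and describes partial stability. It includes the critical parameters, where some potentials diverge with zero speed. Theorem~\ref{t2} shows that diagonal stability is necessary when $B$ can be symmetrised; in particular, we classify all networks with $b_{ij}=w_i$ for $j\ne i$. Theorem~\ref{t3} gives rates of convergence. Theorems~\ref{t4} and~\ref{t5} give, under uniform assumptions on the data, bounds that do not depend on $N$. We do not classify arbitrary matrices, do not separate null recurrence from transience at critical parameters, and do not claim total variation rates uniform in $N$.

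We use the linear function $\sum_i d_ia_iz_i$, where $a_i$ are the limiting firing rates. It is the analogue of Volterra's function for diagonally stable Lotka--Volterra systems (Goh (1977)). Its decrease along fluid paths is a short calculation, which we do not claim as new. That calculation needs differentiable paths and gives no quantitative information about the noisy system. Our main tool replaces it with an inequality for the noisy paths, in which the time derivative becomes a fractional difference. The idea of using such a multiplier comes from control theory (Zames and Falb (1968)).

Section~\ref{s2} contains the model, the theorems and the lemmas on which they rest. The auxiliary lemmas are proved in Section~\ref{s3}, the drift condition in Section~\ref{s4} and the minorization in Section~\ref{s5}. Sections~\ref{s6}--\ref{s9} prove the theorems. Examples are worked out in the Appendix.

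\section{Model and results}\label{s2}

Vectors are rows, inequalities between them are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Let $X$ be an $N$-dimensional L\'evy process whose coordinates have no negative jumps and whose Gaussian part has a non-singular covariance matrix. Let $\E X(1)=-\nu$ with $\nu\in(0,\infty)^N$. The $k$-th spike of neuron $i$ produces a signal $\xi_i^{(k)}=(\xi^{(k)}_{i1},\dots,\xi^{(k)}_{iN})\ge0$, where $\xi^{(k)}_{ii}>0$ a.s. These vectors are independent of each other and of $X$. The law of $\xi_i^{(k)}$ does not depend on $k$ and has a finite mean $b_i=(b_{i1},\dots,b_{iN})$. We call $X(1),\xi_1^{(1)},\dots,\xi_N^{(1)}$ the \textit{inputs}. These assumptions hold throughout.

Put $S_i(n)=\sum_{k\le n}\xi_i^{(k)}$, with coordinates $S_{ij}(n)$. For $z\in\ZZ=(0,\infty)^N$ the dynamics is
\begin{equation}\label{dyn}
Z(t)=z+X(t)+\sum_{i=1}^N S_i(\eta_i(t)),\qquad \eta_i(t)=\#\{s\in(0,t]:Z_i(s-)=0\}.
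\end{equation}
This is a Markov process on $\ZZ$, with transition kernel denoted by $P^t$. Write $\|\mu-\mu'\|=\sup_F|\mu(F)-\mu'(F)|$. The network is \textit{stable} if there is a probability measure $\mu$ such that $\|P^t(z,\cdot)-\mu\|\to0$ for all $z$. A stable network is Harris positive recurrent.

\begin{Remark}
This is the model of Prasolov (2018), except that signals between different neurons may vanish. We state the non-degeneracy of the noise in the form used in his Section~5, and we make explicit the independence of different neurons' signals, which the Markov property requires. His paths are left-continuous; the two versions agree a.s.\ at each fixed $t>0$. An initial state on the boundary jumps into $\ZZ$ at once.
\end{Remark}

Given positive weights $d_i$ with $\sum_id_i=1$, let $D=\mathrm{diag}(d_i)$, $\la x,y\ra=\sum_id_ix_i\overline{y_i}$ and $|x|^2=\la x,x\ra$. Diagonal stability means that the weights can be chosen so that
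\begin{equation}\label{D}
\la xB,x\ra=\sum_{i,j}x_ib_{ij}d_jx_j>0\qquad\text{for all }x\in\mathbb R^N\setminus\{0\}.
\end{equation}
Under \eqref{D}, the linear complementarity problem
\begin{equation}\label{lcp}
a\ge0,\qquad v=aB-\nu\ge0,\qquad a_iv_i=0\quad(1\le i\le N)
\end{equation}
has exactly one solution, as does every such problem with a positive definite, possibly non-symmetric, matrix (Cottle \textit{et al.} (1992), Theorem 3.1.6). Let $A=\{i:a_i>0\}$. This set is non-empty, and it contains all neurons exactly when $\nu B^{-1}>0$. The \textit{subnetwork} $A$ is obtained by deleting all other neurons. We write $Z_A=(Z_i)_{i\in A}$ for the coordinates of the full network.

\begin{Theorem}\label{t1}
Assume \eqref{D}. For every initial state $z$ the following hold.
\begin{itemize}
\item[(a)] $\eta(t)/t\to a$ and $Z(t)/t\to v$ a.s.
\item[(b)] The subnetwork $A$ is stable. If $\mu_A$ is its stationary distribution, then
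$$\|\PB_z\{Z_A(t)\in\cdot\}-\mu_A\|\to0,$$
and $Z_i(t)\to\infty$ in probability for every $i\notin A$, even if $v_i=0$.
\end{itemize}
In particular, the network is stable if $\nu B^{-1}>0$ and has no stationary distribution otherwise.
\end{Theorem}

Part (a) of the next theorem is the counterpart of the necessary condition for reflected Brownian motion. Part (b) is a L\'evy-driven counterpart of the self-adjoint theory of Karpelevich \textit{et al.} (1995).

\begin{Theorem}\label{t2}
(a) For any $B$, if a stationary distribution exists, then $B$ is invertible and $\nu B^{-1}>0$.

(b) Suppose that $BD$ is symmetric for some positive diagonal $D$. The network is stable if $BD$ is positive definite and $\nu B^{-1}>0$. Otherwise it has no stationary distribution.
\end{Theorem}

\begin{Remark}\label{r2}
Let $b_{ij}=w_i>0$ for $j\ne i$, and $b_{ii}=H_i$. Theorem~\ref{t2}(b) applies to all such networks. If $H_i>w_i$ for all $i$ and $\nu_*=\min_i\nu_i$, the network is stable if and only if
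\begin{equation}\label{water}
\sum_{j=1}^N\frac{w_j(\nu_j-\nu_*)}{H_j-w_j}<\nu_*.
\end{equation}
Theorem~1 of Prasolov (2018) is the case where the left-hand side is zero. For equal drifts and $N\ge2$, his condition that $H_i>w_i$ for all $i$ is also necessary.
\end{Remark}

\begin{Theorem}\label{t3}
Assume \eqref{D} and $\nu B^{-1}>0$, and let $\mu$ be the stationary distribution.
\begin{itemize}
\item[(a)] If the inputs have finite moments of order $p>1$, then $\|P^t(z,\cdot)-\mu\|=o(t^{1-p})$ for all $z$. If they have a finite exponential moment, then $\|P^t(z,\cdot)-\mu\|\le Ce^{C|z|-ct}$ for some $c,C>0$.
\item[(b)] If $\|P^t(z,\cdot)-\mu\|=O(t^{-\gamma})$ for some $z$ and $\gamma>0$, then the inputs have finite moments of every order $p<1+\gamma$.
\end{itemize}
\end{Theorem}

For large networks we need a quantitative form of \eqref{D}. By compactness, \eqref{D} holds if and only if there are $\kappa>0$ and $\theta\in[0,\pi/2)$ such that
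\begin{equation}\label{sector}
\mathrm{Re}\,\la xB,x\ra\ge\kappa|x|^2,\qquad|\arg\la xB,x\ra|\le\theta\qquad(x\in\mathbb C^N\setminus\{0\}).
\end{equation}
If $BD$ is symmetric, one can take $\theta=0$. Whenever \eqref{D} is assumed, we fix
$$0<\beta<1-2\theta/\pi\qquad\text{and put}\qquad L(z)=\la a,z\ra.$$

\begin{Theorem}\label{t4}
Assume \eqref{sector}, and suppose that for all $x$ and $i$
\begin{equation}\label{K}
|xB|\le K|x|,\qquad\nu_i\le K,\qquad\mathrm{Var}\,X_i(1)\le K,\qquad\E|\xi_i^{(1)}|^2\le Kd_i.
\end{equation}
There is a constant $C$, depending only on $K,\kappa,\theta,\beta$, such that
$$\E_z|\eta(n)/n-a|^2\le C\bigl(n^{-\beta}+L(z)/n\bigr),\qquad n=1,2,\dots$$
If also $\nu B^{-1}>0$, then $\sum_id_ia_i^2\,\mu\{z:z_i>x\}\le Cx^{-\beta}$ for all $x>0$.
\end{Theorem}

For $d_i=1/N$, the first and last conditions in \eqref{K} bound the Euclidean operator norm of $B$ and the sums $\sum_j\E(\xi^{(1)}_{ij})^2$, and the conclusions concern averages over neurons. The constant $C$ does not depend on the distance to the boundary of the stability region. For local connections, for instance on boxes or tori of a lattice, we can say more.

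\begin{Theorem}\label{t5}
Let $K\ge1$, and let $\delta$ be a metric on the set of neurons in which each ball of radius $r$ has at most $K(1+r)^K$ points. Suppose that $\xi^{(1)}_{ij}=0$ when $\delta(i,j)>K$, and that for all $i,j$ and $x\in\mathbb R^N$
$$\E e^{\xi^{(1)}_{ij}/K}\le K,\quad \E e^{|X_i(1)|/K}\le K,\quad \sum_{k,l}x_kb_{kl}x_l\ge\frac1K\sum_kx_k^2,\quad(\nu B^{-1})_i\ge\frac1K.$$
Then $\mu\{z:z_i>r\}\le Ce^{-cr}$ for all $i$ and $r>0$, where $c,C>0$ depend only on $K$.
\end{Theorem}

Theorem~\ref{t1} rests on a drift condition and a minorization. Both have to be uniform in the potentials outside $A$, which may be arbitrarily large.

\begin{Lemma}\label{l1}
Assume \eqref{D}. There are an integer $h\ge1$, constants $\varepsilon,r_0>0$ and a measurable $V:\ZZ\to[1,\infty)$ such that $V-L$ is bounded and $P^hV(z)\le V(z)-\varepsilon$ whenever $V(z)>r_0$.
\end{Lemma}

\begin{Lemma}\label{l2}
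For any $B$ the following hold.
\begin{itemize}
\item[(a)] For each $t>0$ there is $R_t$ such that, for every $R>R_t$ and some $p=p(t,R)>0$,
$$\PB_z\{Z(t)-z\in F\}\ge p\,\mathrm{Leb}(F)\quad\text{for all $z\in\ZZ$ and Borel }F\subset[R_t,R]^N.$$
\item[(b)] $\inf_{z:\,z_i\le r}\PB_z\{\eta_i(1)\ge1\}>0$ for all $i$ and $r>0$.
\item[(c)] $\sup_z\|P^{t+1}(z,\cdot)-P^t(z,\cdot)\|\to0$ as $t\to\infty$.
\end{itemize}
\end{Lemma}

By (a), every bounded subset of $\ZZ$ is small for $P^t$: on it, $P^t(z,\cdot)$ dominates a fixed multiple of the uniform law on a fixed cube.

Following Prasolov (2018), we bound the spike counts by ignoring inhibition. Let
$$I_i(t)=-\inf_{s\le t}X_i(s),\qquad\bar\eta_i(t)=\min\{n:S_{ii}(n)>I_i(t)\},$$
$$\zeta(t)=\sup_{s\le t}|X(s)|+|\bar\eta(t)|+\sum_i|S_i(\bar\eta_i(t))|.$$
None of these variables depends on $z$. Define the centred noise $M$ by
\begin{equation}\label{M}
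Z(t)=z-\nu t+\eta(t)B+M(t).
\end{equation}

\begin{Lemma}\label{l3}
For any $B$ and any weights the following hold.
\begin{itemize}
\item[(a)] $\eta(t)\le\bar\eta(t)$, and $|Z(s)-z|+|\eta(s)|\le\zeta(t)$ for $s\le t$. If the inputs have a finite moment of order $p\ge1$, or a finite exponential moment, then so does $\zeta(t)$.
\item[(b)] $\bar\eta_i(t)/t\to\nu_i/b_{ii}$ a.s. There is a finite nondecreasing process $\rho$, not depending on $z$, such that $\max_i\sup_{s\le t}|M_i(s)|\le\rho(t)$ and $\rho(t)/t\to0$ a.s.
\item[(c)] $\E_zM(t)=0$. If the inputs are square integrable, then
$$\E_z|M(t)|^2=\E|X(t)+\nu t|^2+\sum_i\E_z\eta_i(t)\,\E|\xi^{(1)}_i-b_i|^2.$$
\end{itemize}
\end{Lemma}

The law of $(Z,\eta)$ does not change if fresh signal sequences are used on each interval $((k-1)h,kh]$. In this \textit{block construction}, the increments from time $(k-1)h$ within the $k$-th interval are bounded by a copy $\zeta_k$ of $\zeta(h)$ that is independent of the past. Averages of i.i.d.\ integrable variables are uniformly integrable. Hence the variables
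\begin{equation}\label{ui}
t^{-1}|\eta(t)|,\quad t^{-1}\sup_{s\le t}|Z(s)-z|\qquad(t\ge1,\ z\in\ZZ)\quad\text{are uniformly integrable.}
\end{equation}
We also use the following fact, proved by truncation and dominated convergence:
\begin{equation}\label{cob}
\text{if $Y$ and $Y'$ have the same law and $\E|Y'-Y|<\infty$, then $\E(Y'-Y)=0$.}
\end{equation}

\subsection{The energy inequality and its consequences}

Define $g_k$ by $(1-w)^{-\beta}=\sum_{k\ge0}g_kw^k$. Then $1=g_0>g_1>\dots>0$ and
$$G_n=\sum_{k=0}^{n-1}g_k=\prod_{j=1}^{n-1}(1+\beta/j)\in[n^\beta,en^\beta].$$
Put $q_{nk}=g_{n-k}/G_n$ for $1\le k\le n$. Let $\sigma_n$ be independent of the network, with $\PB\{\sigma_n=k\}=q_{nk}$. For a sequence of vectors $x=(x_1,\dots,x_n)$ let
$$\widehat x(\omega)=\sum_{k=1}^nx_ke^{\ii k\omega},\qquad\EE(x)=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{\ii\omega}|^{-\beta}|\widehat x(\omega)|^2\,d\omega.$$

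\begin{Lemma}\label{l4}
Assume \eqref{sector}. Let vectors $z_0,\dots,z_n\ge0$, $y_1,\dots,y_n\ge0$ and $m_1,\dots,m_n\in\mathbb R^N$ satisfy $z_k=z_{k-1}-\nu+y_kB+m_k$. Then
$$\sum_{k=1}^nq_{nk}L(z_k)-L(z_0)+\frac cn\Bigl|\sum_{k=1}^n(y_k-a)\Bigr|^2\le Cn^{-\beta}\Bigl(\sum_{k=1}^n\la y_k,z_k\ra+\EE(m)\Bigr),$$
where $c,C>0$ depend only on $\kappa,\theta,\beta$.
\end{Lemma}

\begin{Lemma}\label{l5}
Assume \eqref{D}. Then $\eta(t)/t\to a$ a.s., and $\sup_{L(z)\le r}\E_z|\eta(t)/t-a|\to0$ for each $r$. Moreover, there are $c,C>0$ such that for every fixed $n\ge1$ and $\alpha>0$, with $t=nh$,
\begin{equation}\label{mean}
\frac{\E_zL(Z(\sigma_nh))-L(z)}t+c\alpha^2\,\PB_z\{|\eta(t)/t-a|\ge\alpha\}\le Cn^{-\beta}+o(1)
\end{equation}
as $h\to\infty$, uniformly in $z\in\ZZ$.
\end{Lemma}

\section{Proofs of auxiliary results}\label{s3}

Positive constants $c,C$ may change from line to line.

\subsection{Proof of Lemma~\ref{l3}}

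(a) If the $n$-th spike of neuron $i$ occurs at $T\le t$, then $0=Z_i(T-)\ge-I_i(t)+S_{ii}(n-1)$. Thus $n\le\bar\eta_i(t)$. This rules out an accumulation of spikes and gives the pathwise bounds.

Since $X_i$ has no negative jumps, $\E e^{-sX_i(t)}<\infty$ for all $s>0$. By Doob's inequality, $\E e^{sI_i(t)}\le4e^{s\nu_it}\E e^{-s(X_i(t)+\nu_it)}$. Therefore
\begin{equation}\label{geo}
\PB\{\bar\eta_i(t)>n\}\le4e^{s\nu_it}\,\E e^{-s(X_i(t)+\nu_it)}\bigl(\E e^{-s\xi_{ii}^{(1)}}\bigr)^n,
\end{equation}
which decays geometrically in $n$. The event $\{\bar\eta_i(t)\ge k\}$ is independent of $\xi_i^{(k)}$. Minkowski's inequality and the Cauchy--Schwarz inequality give
\begin{align}
\bigl(\E|S_i(\bar\eta_i(t))|^p\bigr)^{1/p}&\le\bigl(\E|\xi_i^{(1)}|^p\bigr)^{1/p}\sum_{k\ge1}\PB\{\bar\eta_i(t)\ge k\}^{1/p},\notag\\
\E e^{\lambda S_{ij}(\bar\eta_i(t))}&\le\sum_{n\ge1}\bigl(\E e^{2\lambda\xi^{(1)}_{ij}}\bigr)^{n/2}\,\PB\{\bar\eta_i(t)=n\}^{1/2}.\label{expm}
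\end{align}
Under the respective assumptions these bounds are finite, the second for small $\lambda>0$. Finally, $\sup_{s\le t}|X(s)|$ inherits power and exponential moments from $|X(1)|$ (Sato (1999), Theorem 25.18).

(b) The strong law gives $I_i(t)/t\to\nu_i$ and $S_i(n)/n\to b_i$, and hence the first claim. With $|\cdot|_\infty$ denoting the maximum norm, take
$$\rho(t)=\sup_{s\le t}|X(s)+\nu s|_\infty+\sum_i\max_{n\le\bar\eta_i(t)}|S_i(n)-nb_i|_\infty.$$

(c) List the spikes chronologically, breaking ties by index. Given the whole path of $X$ and the signals already used, the time and the index $i$ of the next spike are determined, and its signal is a fresh copy of $\xi_i^{(1)}$. So $M(t)-X(t)-\nu t$, the sum of the centred signals used by time $t$, is a sum of martingale differences conditionally on $X$. The expected number of terms is finite by (a). Both identities follow. \qed

\subsection{Proof of Lemma~\ref{l4}}

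Put $u_k=y_k-a$ and $\tilde z_k=z_k-kv$. By \eqref{lcp},
$$\Delta_k:=\tilde z_k-\tilde z_{k-1}=u_kB+m_k.$$
Write $(g*x)_k=\sum_{j=1}^kg_{k-j}x_j$. Summation by parts gives
$$(g*\Delta)_k=\tilde z_k-\sum_{j=1}^{k-1}(g_{k-j-1}-g_{k-j})\tilde z_j-g_{k-1}\tilde z_0.$$
This is $\tilde z_k$ minus a convex combination of $\tilde z_0,\dots,\tilde z_{k-1}$. For $j<k$ we have $\tilde z_k-\tilde z_j=z_k-z_j-(k-j)v\le z_k$. Hence $(g*\Delta)_k\le z_k$, and, since $y_k\ge0$,
\begin{equation}\label{e1}
\sum_k\la(g*\Delta)_k,a\ra+\sum_k\la(g*u)_kB,u_k\ra+\sum_k\la(g*m)_k,u_k\ra\le\sum_k\la y_k,z_k\ra.
\end{equation}
Because $\la a,v\ra=0$, the first sum equals
$$\sum_{l=0}^{n-1}g_l\la\tilde z_{n-l}-\tilde z_0,a\ra=G_n\Bigl(\sum_kq_{nk}L(z_k)-L(z_0)\Bigr).$$

The function $(1-e^{\ii\omega})^{-\beta}$ is integrable. Its Fourier coefficients are $g_k$ for $k\ge0$ and zero for $k<0$. Thus, for any sequence $x$,
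$$\sum_k\la(g*x)_k,u_k\ra=\frac1{2\pi}\int_{-\pi}^\pi(1-e^{\ii\omega})^{-\beta}\la\widehat x(\omega),\widehat u(\omega)\ra\,d\omega.$$
As $\mathrm{Re}(1-e^{\ii\omega})\ge0$, the argument of $(1-e^{\ii\omega})^{-\beta}$ is at most $\beta\pi/2$ in absolute value. Take $x_k=u_kB$ and take real parts. By \eqref{sector}, the second sum in \eqref{e1} is at least $\kappa'\EE(u)$, where $\kappa'=\kappa\cos(\theta+\beta\pi/2)>0$. With $x=m$, the absolute value of the third sum is at most
$$\sqrt{\EE(u)\EE(m)}\le\frac{\kappa'}2\EE(u)+\frac1{2\kappa'}\EE(m).$$
We obtain
\begin{equation}\label{e2}
G_n\Bigl(\sum_kq_{nk}L(z_k)-L(z_0)\Bigr)+\frac{\kappa'}2\EE(u)\le\sum_k\la y_k,z_k\ra+\frac1{2\kappa'}\EE(m).
\end{equation}

Finally, $\sum_ku_k=\frac1{2\pi}\int\widehat u(\omega)\sum_{k=1}^ne^{-\ii k\omega}\,d\omega$, and the inner sum has modulus at most $\min(n,\pi/|\omega|)$. By the Cauchy--Schwarz inequality,
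$$\Bigl|\sum_ku_k\Bigr|^2\le\frac{\EE(u)}{2\pi}\int_{-\pi}^\pi|\omega|^\beta\min(n,\pi/|\omega|)^2\,d\omega\le\frac{2\pi^\beta}{1-\beta^2}\,n^{1-\beta}\EE(u).$$
Insert this in \eqref{e2} and divide by $G_n\in[n^\beta,en^\beta]$. \qed

\subsection{Proof of Lemma~\ref{l5}}

Let $h\ge1$ be real, $t=nh$ and $\Omega=\{\rho(t)\le h/n\}$. By \eqref{M}, Lemma~\ref{l4} applies to
\begin{equation}\label{scale}
z_k=\frac{Z(kh)}h,\quad y_k=\frac{\eta(kh)-\eta((k-1)h)}h,\quad m_k=\frac{M(kh)-M((k-1)h)}h.
\end{equation}
We work on $\Omega$. There $|m_k|\le2/n$, so $\EE(m)\le C$. Suppose that $y_{ki}>0$, and let $T$ be the last spike of neuron $i$ in $((k-1)h,kh]$. Using \eqref{M} before and after $T$, we get
$$0=Z_i(T-)\ge-\nu_ih+b_{ii}(hy_{ki}-1)-2h,\qquad Z_i(kh)\le h(y_kB)_i+2h.$$
The first inequality bounds all coordinates of $y_k$ by a constant. The second then gives $\la y_k,z_k\ra\le C$. These constants do not depend on $n$, $h$ or $z$. Dividing the inequality of Lemma~\ref{l4} by $n$, we find that on $\Omega$
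\begin{equation}\label{path}
\frac1t\Bigl(\sum_kq_{nk}L(Z(kh))-L(z)\Bigr)+c\,|\eta(t)/t-a|^2\le Cn^{-\beta}.
\end{equation}

Fix $n$. Almost surely $\Omega$ holds for all large $t$. Since $L\ge0$, we have $\limsup_t|\eta(t)/t-a|^2\le Cn^{-\beta}$. Letting $n\to\infty$ proves the a.s.\ convergence.

Next, bound the square in \eqref{path} from below by $\alpha^2\I\{|\eta(t)/t-a|\ge\alpha\}$ and take expectations. By \eqref{ui}, the complement of $\Omega$ contributes $o(1)$ uniformly in $z$. This proves \eqref{mean}. Using $L\ge0$ in \eqref{mean}, and letting first $h$ and then $n$ tend to infinity, we see that $\eta(t)/t\to a$ in probability uniformly on $\{L\le r\}$. By \eqref{ui}, this uniform convergence also holds in mean. \qed

\section{Proof of Lemma~\ref{l1}}\label{s4}

Take $\alpha^2=\min_{i\in A}d_ia_i^2$. Choose $n$, and then an integer $h$, so that the right-hand side of \eqref{mean} is at most $c\alpha^2/4$. If $L(z)$ is large enough, some $i\in A$ satisfies $\PB\{I_i(t)<z_i\}\ge1/2$. On this event $\eta_i(t)=0$, so $|\eta(t)/t-a|\ge\alpha$. For such $z$, \eqref{mean} gives
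$$\E_zL(Z(\sigma_nh))-L(z)\le-c\alpha^2t/4.$$
Define
$$V=1+\frac1{\E\sigma_n}\sum_{j=0}^{n-1}\PB\{\sigma_n>j\}\,P^{jh}L.$$
The coefficients sum to one, so $V-L$ is bounded by Lemma~\ref{l3}(a). Telescoping gives
$$P^hV(z)-V(z)=\frac{\E_zL(Z(\sigma_nh))-L(z)}{\E\sigma_n},$$
which proves the lemma. \qed

\section{Proof of Lemma~\ref{l2}}\label{s5}

Write $X=W+J$, where $W$ is a centred Brownian motion with non-singular covariance and $J$ is an independent L\'evy process.

(a) As in Prasolov (2018), we use a Brownian bridge. Put $s=t/2$. We have $Z(s)-z\ge X(s)$ and $\PB\{X(s)\ge\mathbf 1\}>0$. By Lemma~\ref{l3}(a), there are $R_t$ and $p_1>0$ such that $\PB_z\{Z(s)-z\in[1,R_t]^N\}\ge p_1$ for all $z$. By the Markov property it now suffices to find $p_2>0$ with
\begin{equation}\label{free}
\PB\{X(s)\in F,\ X(u)\ge-\tfrac12\mathbf 1\text{ for all }u\le s\}\ge p_2\,\mathrm{Leb}(F),\qquad F\subset[0,R]^N.
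\end{equation}
Indeed, on this event a network started from a state $x\ge\mathbf 1$ has no spikes in $(0,s]$.

Let $W^0(u)=W(u)-\frac usW(s)$ and $J^0(u)=J(u)-\frac usJ(s)$. Almost surely $J^0$ is bounded and tends to zero at both ends of $[0,s]$. Hence, given $J$, a function $f(u)=C\min(u,s-u)\mathbf 1$ with $C$ large satisfies $f+J^0\ge-\frac14\mathbf 1$. The bridge $W^0$ stays within $1/4$ of $f$ in every coordinate with positive probability. So for some constant $C'$ the event
$$E=\{W^0+J^0\ge-\tfrac12\mathbf 1\text{ on }[0,s],\ |J(s)|\le C'\}$$
has positive probability. The vector $W(s)$ is independent of $(W^0,J)$. Therefore, on $E$, the conditional density of $X(s)$ given $(W^0,J)$ is bounded below on $[0,R]^N$ by a positive constant. Since $X(u)=\frac usX(s)+W^0(u)+J^0(u)$, we get \eqref{free}.

(b) Let $n_j=\min\{n:S_{jj}(n)>1\}$. Choose $C$ so that the event $\{\sum_{j\ne i}S_{ji}(n_j)\le C\}$ has positive probability. It is independent of
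$$\{I_j(1)\le1\text{ for all }j\ne i,\ X_i(1)<-r-C\}.$$
The latter event also has positive probability: condition on $J$ and use the full support of $W$ among continuous paths starting at zero. On the intersection, $\eta_j(1)\le n_j$ for $j\ne i$. If $z_i\le r$ and $\eta_i(1)=0$, then \eqref{dyn} gives $Z_i(1)<0$, which is impossible.

(c) This is a zero--two law in the sense of Ornstein and Sucheston (1970); we give a direct proof. By (a), there are $p>0$ and $R$ such that both $P^1(z,\cdot)$ and $P^2(z,\cdot)$ dominate $p\psi_z$, where $\psi_z$ is uniform on $z+[R,R+1]^N$.

Observe $Z$ after independent steps of length $1$ or $2$, each with probability $1/2$. Let $Y_j$ be the state and $\tau_j$ the time after $j$ steps. We can generate this chain so that each step is marked independently with probability $p$, and a marked step from $y$ has its endpoint drawn from $\psi_y$ independently of its length. Condition on the states, the marks and the lengths of the unmarked steps. Then $\tau_j$ is a constant plus a binomial variable with parameters $(l,1/2)$, where $l$ is the number of marks. The total variation distance between this binomial law and its unit shift tends to zero as $l\to\infty$. Hence the distance between the laws of $(Y_j,\tau_j)$ and $(Y_j,\tau_j+1)$ tends to zero as $j\to\infty$, uniformly in $z$. For $t\ge2j$,
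$$P^{t+1}(z,F)=\E P^{t+1-\tau_j}(Y_j,F),\qquad P^t(z,F)=\E P^{t+1-(\tau_j+1)}(Y_j,F),$$
and (c) follows. \qed

\section{Proof of Theorem~\ref{t1}}\label{s6}

Part (a) follows from Lemma~\ref{l5}, Lemma~\ref{l3}(b) and \eqref{M}. We prove (b) in three steps.

\textbf{Step 1: tightness of the coordinates in $A$.} We show that
\begin{equation}\label{tight}
\phi(x):=\sup_r\ \limsup_{t\to\infty}\ \sup_{L(z)\le r}\PB_z\{L(Z(t))>x\}\to0\qquad\text{as }x\to\infty.
\end{equation}
Take $h,\varepsilon,r_0,V$ from Lemma~\ref{l1}, use the block construction, and put $V_k=V(Z(kh))$. Then $|V_k-V_{k-1}|\le\chi_k:=|a|\zeta_k+2\sup|V-L|$. Choose $\ell$ so that $\chi'_k=\chi_k\I\{\chi_k>\ell\}$ has mean at most $\varepsilon/4$. Let $U_k$ be $(V_k-V_{k-1})\I\{\chi_k\le\ell\}$ minus its conditional mean given the past. These are martingale differences with $|U_k|\le2\ell$. Put
$$\Gamma_k=(U_k-\varepsilon/4)+(\chi'_k-\varepsilon/2),\qquad r_1=r_0+3\ell+\varepsilon.$$
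If $V_{k-1}>r_0$, Lemma~\ref{l1} gives $V_k\le V_{k-1}+\Gamma_k$. Otherwise $V_k\le r_0+\ell+\chi_k'\le r_1+\Gamma_k$. By induction,
$$V_n\le\max\Bigl\{V_0+\sum_{k=1}^n\Gamma_k,\ \ r_1+\max_{1\le j\le n}\sum_{k=j}^n\Gamma_k\Bigr\}.$$
The first expression tends to $-\infty$ in probability, uniformly on $\{L\le r\}$. For the second, the Azuma--Hoeffding inequality gives
$$\PB\Bigl\{\max_{j\le n}\sum_{k=j}^n(U_k-\varepsilon/4)>x\Bigr\}\le\sum_{l\ge1}\exp\Bigl(-\frac{(x+l\varepsilon/4)^2}{8l\ell^2}\Bigr),$$
and this tends to zero as $x\to\infty$. Also, $\max_{j\le n}\sum_{k=j}^n(\chi'_k-\varepsilon/2)$ is stochastically bounded by the supremum of a random walk with negative mean, which is finite. Neither bound depends on $n$ or $z$. This proves \eqref{tight} along multiples of $h$, and Lemma~\ref{l3}(a) covers the remaining times. The same lemma and \eqref{tight} show that $\sup_{s\ge0}\PB_z\{L(Z(s))>x\}\to0$ as $x\to\infty$, for each $z$.

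\textbf{Step 2: the case $a>0$.} Now the sets $\{L\le r\}$ are bounded. Let
$$\Delta(r,t)=\sup_{L(z),L(z')\le r}\|P^t(z,\cdot)-P^t(z',\cdot)\|,\qquad\Delta=\sup_r\lim_{t\to\infty}\Delta(r,t).$$
The limit exists by monotonicity. Fix $x_0$ with $\phi(x_0)<1/2$. By Lemma~\ref{l2}(a), $P^1(x,\cdot)\ge2p\psi$ on $\{L\le x_0\}$ for some $p>0$ and a probability measure $\psi$. So for each $r$ there is $s$ such that
$$P^{s}(z,\cdot)=p\psi+(1-p)Q_z\qquad\text{whenever }L(z)\le r,$$
with probability measures $Q_z$. By Lemma~\ref{l3}(a), $\sup_{L(z)\le r}Q_z\{L>x\}\to0$ as $x\to\infty$. It follows that $\lim_t\Delta(r,t)\le(1-p)\Delta$. Since $p$ does not depend on $r$, we conclude that $\Delta=0$.

For $x\ge L(z)$ and $s\ge0$,
$$\|P^{t+s}(z,\cdot)-P^t(z,\cdot)\|\le\Delta(x,t)+\PB_z\{L(Z(s))>x\}.$$
Thus $P^t(z,\cdot)$ is Cauchy in total variation. Its limit is stationary. As $\Delta=0$, the limit does not depend on $z$, and the convergence is uniform on bounded sets.

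\textbf{Step 3: the general case.} The subnetwork $A$ satisfies our standing assumptions and is diagonally stable. Its complementarity problem has the positive solution $(a_i)_{i\in A}$. By Step 2, its kernel $P^t_A$ converges to $\mu_A$ uniformly on bounded sets.

Let $i\notin A$, and put $f(z)=\E_z\eta_i(1)$. This function is bounded. For every integer $T\ge1$ and every $x$, Lemma~\ref{l2}(c) and \eqref{tight} give
$$\limsup_{t\to\infty}P^tf(z)=\limsup_{t\to\infty}\frac1T\sum_{k=0}^{T-1}P^{t+k}f(z)\le\sup_{L(y)\le x}\frac{\E_y\eta_i(T)}T+\phi(x)\sup f.$$
Let $T\to\infty$, using Lemma~\ref{l5} and $a_i=0$, and then let $x\to\infty$. We obtain $P^tf(z)\to0$. By Lemma~\ref{l2}(b), $f$ is bounded away from zero on $\{z_i\le r\}$ for each $r$. Hence $Z_i(t)\to\infty$ in probability.

It also follows that, for fixed $T$, the probability that a neuron outside $A$ fires in $(t,t+T]$ tends to zero. If none does, then on $[t,t+T]$ the process $Z_A$ coincides with the subnetwork started from $Z_A(t)$ and driven by the same noise and signals. Therefore
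$$\limsup_{t\to\infty}\|\PB_z\{Z_A(t+T)\in\cdot\}-\mu_A\|\le\sup_{L(y)\le x}\|P^T_A(y_A,\cdot)-\mu_A\|+\phi(x).$$
The left-hand side does not depend on $T$. Letting $T\to\infty$ and then $x\to\infty$ proves (b).

Finally, a stationary distribution cannot exist if some coordinate tends to infinity in probability from every initial state. \qed

\section{Proof of Theorem~\ref{t2}}\label{s7}

(a) Let $\mu$ be stationary, and in this section put $a=\E_\mu\eta(1)$. By Lemma~\ref{l2}(b), $a>0$. By \eqref{M}, \eqref{cob} and Lemma~\ref{l3}, $aB=\nu$.

Suppose that $Bw^\top=0$ for a real $w\ne0$. Then $\nu w^\top=0$, so $(Z(1)-Z(0))w^\top=M(1)w^\top$. Under each $\PB_z$ this variable has mean zero, and it is not constant by Lemma~\ref{l2}(a). Put $F(z)=\sqrt{1+(zw^\top)^2}$. The strict Jensen inequality gives $\E_zF(Z(1))>F(z)$ for all $z$. Since $F$ is Lipschitz, this contradicts \eqref{cob}. Hence $B$ is invertible and $\nu B^{-1}=a>0$.

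(b) Normalise $D$ so that $\sum_id_i=1$. In view of (a) and Theorem~\ref{t1}, it remains to exclude a stationary distribution when $B$ is invertible, $a=\nu B^{-1}>0$, and the symmetric form $Q(x)=\la xB,x\ra$ takes a negative value.

Since $B$ is nonnegative with positive diagonal, $Q(y-a)\to\infty$ as $|y|\to\infty$ in $[0,\infty)^N$. Let $y^*$ minimise $Q(y-a)$ on this orthant. The point $a$ is interior, so $c_0=-Q(y^*-a)>0$. The first-order conditions give $v^*=(y^*-a)B\ge0$.

Let $\epsilon>0$ be small, to be fixed below, and let $R\ge1/\epsilon$. Start the network from $x\in\ZZ$ with $|x-Rv^*|\le\epsilon R$. Put
$$Y(t)=R(y^*-a)+\eta(t)-at,\qquad q(t)=-Q(Y(t)),\qquad e(t)=x-Rv^*+M(t).$$
Then $Y(t)B=Z(t)-e(t)$. Invertibility gives $|q|\le C|YB|^2$, and $a>0$ gives $\la Z,a\ra\ge c|Z|$. Between spikes, therefore,
$$q'=2\la Z-e,a\ra\ge c_1\sqrt{|q|}-C|e|.$$
At a spike time, $\eta$ jumps by a zero--one vector $u$ with $\la Z(t-),u\ra=0$. So $q$ jumps by
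$$2\la e(t-),u\ra-Q(u)\ge-C(|e(t-)|+1).$$

By Lemma~\ref{l3}(b), for a suitable $C$ independent of $\epsilon$, the event
$$\Bigl\{\rho(t)\le\epsilon(R+t)\text{ and }\sum_i\bar\eta_i(t)\le C(R+t)\text{ for all }t\ge0\Bigr\}$$
has probability at least $1/2$ for all large $R$. On this event
\begin{equation}\label{q}
q(t)\ge c_0R^2+c_1\int_0^t\sqrt{|q(s)|}\,ds-C_1\epsilon(R+t)^2,\qquad t\ge0,
\end{equation}
where $c_1,C_1$ do not depend on $\epsilon$ or $R$. Choose $0<\gamma<\min(c_1/4,\,2c_0/c_1)$ and $\epsilon=c_1\gamma/(4C_1)$. If there were a first time $T$ with $q(T)\le\gamma^2(R+T)^2$, then \eqref{q} would give
$$q(T)\ge c_0R^2+\frac{c_1\gamma}2\bigl((R+T)^2-R^2\bigr)-\frac{c_1\gamma}4(R+T)^2\ge\frac{c_1\gamma}4(R+T)^2>\gamma^2(R+T)^2.$$
By right-continuity, $q(t)>\gamma^2(R+t)^2$ for all $t$. Thus $|Y(t)B|\ge ct$, and $|Z(t)|\to\infty$ because $e(t)=o(t)$.

Now let $z\in\ZZ$ be arbitrary. For large $R$, every point $x$ of the cube $z+Rv^*+[R_1,R_1+1]^N$ satisfies $|x-Rv^*|\le\epsilon R$. Since $v^*\ge0$, Lemma~\ref{l2}(a) shows that $Z(1)$ lies in this cube with positive probability. Hence $\PB_z\{|Z(t)|\to\infty\}>0$ for all $z$, which excludes a stationary distribution. \qed

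\section{Proof of Theorem~\ref{t3}}\label{s8}

(a) We use two known criteria. Let $P$ be an irreducible aperiodic kernel with stationary law $\mu$, let $F$ be a small set, and let $W\ge1$ be a finite function.
\begin{itemize}
\item If $PW\le W-cW^{1-1/p}+C\I_F$, then $k^{p-1}\|P^k(z,\cdot)-\mu\|\to0$ for all $z$ (Jarner and Roberts (2002), Theorem 3.6).
\item If $PW\le(1-c)W+C\I_F$, then $\|P^k(z,\cdot)-\mu\|\le C'W(z)e^{-c'k}$ for some $c',C'>0$ (Meyn and Tweedie (1993), Theorem 15.0.1).
\end{itemize}
By Theorem~\ref{t1}, $P^h$ is irreducible and aperiodic. The sets $\{V\le r\}$ are bounded and hence small. The increment $\Delta V=V(Z(h))-V(z)$ satisfies $|\Delta V|\le\chi$, where $\chi$ does not depend on $z$ and inherits the moments of the inputs.

If $\E\chi^p<\infty$, then
$$\bigl|V^{1-p}\bigl((V+\Delta V)^p-V^p\bigr)-p\Delta V\bigr|\le C(\chi+\chi^p).$$
For fixed $\chi$, the left-hand side tends to zero as $V\to\infty$, uniformly over $|\Delta V|\le\chi$. Dominated convergence and Lemma~\ref{l1} give the first criterion with $W=V^p$ and $F=\{V\le r\}$, $r$ large. If $\chi$ has an exponential moment, then
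$$\E_ze^{\lambda\Delta V}\le1-\lambda\varepsilon+\lambda^2\E\chi^2e^{\lambda\chi}\qquad\text{on }\{V>r_0\}.$$
This gives the second criterion with $W=e^{\lambda V}$, $\lambda$ small. The bounds extend to all $t$ because $\|P^t(z,\cdot)-\mu\|$ is nonincreasing.

(b) We first show that if $\mu$ has a finite moment of order $s>0$, then the inputs have finite moments of order $s+1$. Choose $F=(0,r]^N$ with $\mu(F)>0$, and consider the two-sided stationary chain $(Z(k))_{k\in\mathbb Z}$. For $x>r$, the events
$$\{Z(-l-1)\in F,\ Z_j(k)>x\text{ for }-l\le k\le0\},\qquad l\ge0,$$
are disjoint subsets of $\{Z_j(0)>x\}$. The increments of $Z_j$ dominate those of $X_j$, and $\PB\{X_j(k)\ge-x-2\nu_jk\text{ for all }k\ge0\}\ge1/2$ for large $x$. For such $x$,
\begin{align*}
\mu\{z_j>x\}&\ge\frac12\sum_{l\ge0}\PB_\mu\{Z(0)\in F,\ Z_j(1)>2x+2\nu_jl\}\\
&\ge\frac1{4\nu_j}\E_\mu\bigl[(Z_j(1)-2x)^+;\,Z(0)\in F\bigr].
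\end{align*}
Integrating against $x^{s-1}dx$ and summing over $j$, we find that $\E_y|Z(1)|^{s+1}<\infty$ for some $y$. By \eqref{dyn},
$$Z_j(1)\ge X_j(1)+\xi^{(1)}_{ij}\I\{\eta_i(1)\ge1\}.$$
The negative part of $X_j(1)$ has all moments. The event $\{\eta_i(1)\ge1\}$ has positive probability and is independent of $\xi_i^{(1)}$. The claim follows.

Now suppose that the inputs have finite moments of some order $p\in[1,1+\gamma)$. Put $\alpha=p/(1+\gamma)<1$ and $n=\lceil x^\alpha\rceil$. Use the block construction with $h=1$. For any $l\ge1$ and large $x$,
\begin{align*}
\mu\{y:|y-z|>x\}&\le Cn^{-\gamma}+\PB\{\zeta_1+\dots+\zeta_n>x\}\\
&\le Cn^{-\gamma}+n\PB\{\zeta_1>x/l\}+(en\E\zeta_1/x)^l.
\end{align*}
The last term is Chernoff's bound for the sum of the variables $\min(\zeta_k,x/l)$. For a fixed large $l$, the right-hand side is $O(x^{-p\gamma/(1+\gamma)})$. Hence the inputs have finite moments of all orders below $1+p\gamma/(1+\gamma)$. Start with $p=1$ and iterate. The attainable orders approach the fixed point $1+\gamma$. \qed

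\section{Proofs of Theorems~\ref{t4} and~\ref{t5}}\label{s9}

\subsection{Proof of Theorem~\ref{t4}}

Here constants depend only on $K,\kappa,\theta,\beta$. The assumptions give $b_{ii}\ge\kappa$ and $\E(\xi^{(1)}_{ii})^2\le K$. By \eqref{lcp}, $a_i\le\nu_i/b_{ii}\le K/\kappa$. Take $s=\kappa/K$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with the L\'evy--Khintchine formula, gives
\begin{equation}\label{unif}
\E e^{-s\xi^{(1)}_{ii}}\le1-\frac{\kappa^2}{2K},\qquad\E e^{-s(X_i(t)+\nu_it)}\le e^{s^2Kt/2}.
\end{equation}
By \eqref{geo}, $\E\bar\eta_i(1)^2\le C$. Since $\sum_id_i=1$, Lemma~\ref{l3} yields
$$\E_z|\eta(1)|^2+\E_z|M(1)|^2\le C.$$
Let $X^*_i=\sup_{u\le1}|X_i(u)|$. By Doob's inequality, $\E|X^*|^2\le C$. If neuron $i$ fires in $(0,1]$, then
$$Z_i(1)\le2X_i^*+\sum_jS_{ji}(\eta_j(1))=2X_i^*+\bigl(\eta(1)B+M(1)-X(1)-\nu\bigr)_i.$$
By the Cauchy--Schwarz inequality, $\E_z\la\eta(1),Z(1)\ra\le C$ for all $z$.

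Apply Lemma~\ref{l4} to \eqref{scale} with $h=1$. By the Markov property, $\E_z\la y_k,z_k\ra\le C$, and the $m_k$ are martingale differences with $\E_z|m_k|^2\le C$. Thus $\E_z|\widehat m(\omega)|^2\le Cn$ for every $\omega$, and $\E_z\EE(m)\le Cn$. We obtain
$$\E_zL(Z(\sigma_n))-L(z)+cn\,\E_z|\eta(n)/n-a|^2\le Cn^{1-\beta}.$$
As $L\ge0$, this proves the first assertion.

Choose $C_0$ so that $\E I_i(n)\le Kn+2\sqrt{Kn}\le C_0n/2$. If $z_i>C_0n$, then $\PB_z\{\eta_i(n)=0\}\ge1/2$. Consequently,
\begin{equation}\label{dd}
\E_zL(Z(\sigma_n))-L(z)\le Cn^{1-\beta}-cn\sum_id_ia_i^2\,\I\{z_i>C_0n\}.
\end{equation}
In the stable case, integrate with respect to $\mu$. The left-hand side integrates to zero by \eqref{cob}. This proves the tail bound for $x=C_0n$. Monotonicity and the bound on $a_i$ extend it to all $x>0$. \qed

\subsection{Proof of Theorem~\ref{t5}}

The network is stable by Theorem~\ref{t1}. Unless stated otherwise, constants depend only on $K$. We have $1/K\le a_i\le\nu_i/b_{ii}\le a^*$ for such a constant $a^*$. For each $s>0$, the sums $\sum_ie^{-s\delta(o,i)}$ are bounded in terms of $s$ and $K$.

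For a neuron $o$, consider the weights $d^o_i=e^{-\epsilon\delta(o,i)}$. In the coordinates $x_i\sqrt{d_i^o}$, the weighted norm is Euclidean and $B$ has entries $b_{ij}\sqrt{d^o_j/d^o_i}$. This matrix differs from $B$ by at most $C(e^{\epsilon K/2}-1)$ in Euclidean operator norm, because the absolute row and column sums of the difference obey that bound. Fix $\epsilon=\epsilon(K)>0$ so that this difference is at most $1/(2K)$. Then \eqref{sector} and \eqref{K} hold for the normalised weights, with constants that do not depend on $o$ or $N$. In particular, $\beta$ and $\sigma_n$ can be taken the same for all $o$. Put
$$L_o(z)=\sum_id^o_ia_iz_i,\qquad F_o(z)=\sum_id_i^o\,\I\{z_i>C_0n\}.$$
By \eqref{dd},
$$\E_zL_o(Z(\sigma_n))-L_o(z)\le C_1n^{1-\beta}-c_1nF_o(z).$$
Moreover,
$$|L_o(Z(\sigma_n))-L_o(z)|\le a^*\sum_id^o_i\Bigl(\sup_{s\le n}|X_i(s)|+\sum_{l:\,\delta(l,i)\le K}S_{li}(\bar\eta_l(n))\Bigr).$$
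By Doob's inequality, \eqref{geo}, \eqref{expm} and \eqref{unif}, each term in brackets has an exponential moment whose order and size are controlled by $n$ and $K$. By Jensen's inequality, so does the weighted sum. Hence there is $\lambda=\lambda(n,K)\in(0,1)$ with
\begin{equation}\label{loc}
\E_ze^{\lambda L_o(Z(\sigma_n))}\le e^{\lambda L_o(z)}\bigl[1+\lambda\bigl(C_1n^{1-\beta}+1-c_1nF_o(z)\bigr)\bigr].
\end{equation}

Fix a neuron $j$, and let $\Phi_o=e^{-\delta(j,o)}e^{\lambda L_o}$ and $\Phi=\sum_o\Phi_o$. We claim that
\begin{equation}\label{claim}
\Phi\le C_2\sum_o\Phi_oF_o+C_3,
\end{equation}
where $C_3$ depends on $n$ and $K$, but $C_2$ depends on $K$ only.

Let $C_*$ bound the sums $\sum_ie^{-\epsilon\delta(o,i)/2}$. Choose $\ell$ so that $e^{\epsilon s/2}\ge C_*(1+s)$ for $s>\ell$, and put $R=\max(2/\lambda,\,C_0C_*a^*n)$. The terms with $L_o\le R$ contribute at most $C_3$ to $\Phi$. Suppose that $L_o>R$. By the definition of $L_o$, there is a neuron $i$ with
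$$a_iz_i\ge C_*^{-1}e^{\epsilon\delta(o,i)/2}L_o.$$
In particular, $z_i>C_0n$. If $\delta(o,i)\le\ell$, then $\Phi_o\le e^{\epsilon\ell}\Phi_oF_o$. Otherwise $L_i\ge a_iz_i\ge L_o+2\delta(o,i)/\lambda$. Since $F_i\ge1$, the triangle inequality then gives $\Phi_o\le e^{-\delta(o,i)}\Phi_iF_i$. Summing over $o$ proves \eqref{claim}.

Now fix $n$ so large that $c_1n/C_2\ge C_1n^{1-\beta}+2$. From \eqref{loc} and \eqref{claim},
$$\E_z\Phi(Z(\sigma_n))\le(1-\lambda)\Phi(z)+C.$$
Iterate this inequality with independent copies of $\sigma_n$. The sampled chain converges to $\mu$ in total variation, so truncation and monotone convergence give $\int\Phi\,d\mu\le C/\lambda$. Since $\Phi\ge\Phi_j\ge e^{\lambda z_j/K}$, Markov's inequality completes the proof. \qed

\appendix
\section*{Appendix}

\subsection*{Proof of Remark~\ref{r2}}

With $D$ proportional to $\mathrm{diag}(w_i)$, the matrix $BD$ is proportional to $\mathrm{diag}(w_i(H_i-w_i))+w^\top w$. It is symmetric, and it is positive definite if all $H_i>w_i$. In that case let $s$ be the unique root of
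$$s=\sum_j\frac{w_j(\nu_j-s)^+}{H_j-w_j}.$$
Since $(aB)_i=(H_i-w_i)a_i+\sum_jw_ja_j$, the solution of \eqref{lcp} is
$$a_i=\frac{(\nu_i-s)^+}{H_i-w_i},\qquad v_i=(s-\nu_i)^+.$$
So $A=\{i:\nu_i>s\}$, and $s<\nu_*$ is equivalent to \eqref{water}.

Now let the drifts be equal, $N\ge2$, and the network stable. Then $a=\nu B^{-1}>0$, and $(H_i-w_i)a_i$ does not depend on $i$. Thus all differences $H_i-w_i$ have the same sign. Positive definiteness of $BD$ requires $H_1H_2>w_1w_2$, so they are all positive. \qed

\subsection*{Comments on condition \eqref{D}}

\textit{Weak coupling.} Suppose that the matrix with zero diagonal and off-diagonal entries $b_{ij}/b_{ii}$ has spectral radius less than one. Changing the signs of the off-diagonal entries of $B$ gives a non-singular M-matrix, which is diagonally stable (Berman and Plemmons (1979), Chapter~6). Evaluating its form at $(|x_i|)_i$ shows that $B$ satisfies \eqref{D} with the same weights.

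\textit{Strong one-way coupling.} Take a regular tournament on $N\ge3$ vertices and equal drifts. Let $b_{ii}=1$, let $b_{ij}=b$ if $i\to j$, and let $b_{ij}=0$ otherwise. Then
$$\sum_{i,j}x_ib_{ij}x_j=\Bigl(1-\frac b2\Bigr)\sum_ix_i^2+\frac b2\Bigl(\sum_ix_i\Bigr)^2.$$
All column sums of $B$ are equal, so Theorem~\ref{t1} gives stability for every $b<2$ and every such tournament. For $1<b<2$, every subnetwork of two neurons is unstable by Theorem~\ref{t2}(a). The sufficient conditions suggested in the Appendix of Prasolov (2018) therefore fail here.

\textit{Partial stability.} The matrix with rows $(8,2,6)$, $(2,8,6)$, $(6,6,8)$ from the same Appendix is positive definite. For $\nu=\mathbf 1$ we get $a=(1/10,1/10,0)$ and $v=(0,0,1/5)$. From every initial state, $(Z_1,Z_2)$ converges in total variation and $Z_3(t)/t\to1/5$ a.s.

\end{document}
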